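# Minimax Mixing Time of the Metropolis-Adjusted Langevin Algorithm up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax mixing time of the Metropolis-adjusted Langevin algorithm (MALA) on log-smooth, strongly log-concave targets with no loss of logarithmic factors. In dimension $d\ge2$, with condition number $\kappa\ge2$, total variation error $\epsilon\le1/4$ and warmness $4\le M\le e^{d\sqrt\kappa}$, it equals
$$\kappa\sqrt d\,\Big(1+\frac{\sqrt{\min\{d,\log(M/\epsilon)\}}}{\log(\kappa d)}\Big)\log\frac{\log M}{\epsilon}$$
up to universal constants. This sharpens both bounds of Wu, Schmidler and Chen (2022) and answers their question about the dependence on $M$ and $\epsilon$. The upper bound rests on a Hardy-type inequality, which shows that the time lost at points of low acceptance adds to the diffusive time instead of multiplying it. The lower bound exhibits both costs at every step size. The same arguments identify the minimax spectral gap of MALA as $\kappa^{-1}\min\{d^{-1/2},\log(\kappa d)/d\}$, again up to universal constants.

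## 1 Introduction

Many computations in statistics and machine learning require samples from a density $\pi\propto e^{-f}$ on $\mathbb R^d$. MALA is a standard method for this task. It proposes an Euler step of the Langevin diffusion and removes the discretization bias with a Metropolis–Hastings filter. The usual benchmark for its analysis is the class of $L$-smooth, $m$-strongly convex potentials, with condition number $\kappa=L/m$.

Wu et al. (2022) proved that the minimax mixing time over this class is $\kappa\sqrt d$, up to powers of $\log(\kappa d)$ and $\log(M/\epsilon)$. Here $M$ bounds the initial density ratio and $\epsilon$ is the accuracy. The hidden factors can dominate the bound, since simple initializations have $\log M$ of order $d$ or more. Wu et al. asked whether the rate $\kappa\sqrt d$ is compatible with the mild dependence $\log\log M+\log(1/\epsilon)$ known for smaller step sizes. We answer this by computing the minimax mixing time as a function of all four parameters.

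### 1.1 Related work

Dwivedi et al. (2019) and Chen et al. (2020) obtained mixing times linear in $d$. The latter used conductance profiles to reach a $\log\log M$ dependence, a method that Tang and Yang (2022) developed further for nearly Gaussian targets. Chewi et al. (2021) reduced the dimension dependence to $\sqrt d$ from a warm start, and Wu et al. (2022) combined this with linear dependence on $\kappa$.

Chen and Gatmiry (2023) simplified that analysis and removed convexity. In our setting, their Theorem 1 states the bound $\kappa(\sqrt d+\log(\kappa dM/\epsilon))\log(M/\epsilon)$. For fixed $M,\epsilon$ and $\log\kappa\le\sqrt d$, this agrees with our result. Its dependence on $M$ cannot hold in general, however. When $\kappa=2$ and $\log M=d^{1/3}$, Theorem 10 below gives the lower bound $\exp(cd^{1/6})$ at their step size. The discrepancy appears to come from a factor of the moment order that arises in their integration by parts and is later omitted. We do not use their result.

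The known lower bounds use cosine perturbations of a Gaussian, introduced by Chewi et al. (2021). Lee et al. (2021) matched the wavelength to the step size and obtained $\Omega(\kappa d/\log^2d)$ from an $e^d$-warm start. For the best spectral gap that a fixed step size can guarantee, Qin (2026) proved the lower bound $c/(\kappa d)$ and the upper bound $C\max\{\log(\kappa d)/(\kappa d),e^{-cd}\}$.

Other algorithms can do better than MALA. Examples include randomizing the step size (Qin, 2026), computing a warm start first (Altschuler and Chewi, 2024), and recent samplers with smaller dimension dependence (Chen et al., 2026; OpenAI, 2026). Our subject is MALA itself.

### 1.2 Our contribution

We prove upper and lower bounds that agree up to a universal constant, with no restriction on the size of $\kappa$ relative to $d$. Table 1 lists some special cases. Our range of $M$ includes $\kappa^{d/2}$, the warmness bound for the usual Gaussian initialization.

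| Setting | Upper bound of Wu et al. | Earlier lower bound | This work (both bounds) |
|---|---|---|---|
| $M,\epsilon$ fixed | $\kappa\sqrt d\log^3d$ | $\kappa\sqrt d/\log^3d$ | $\kappa\sqrt d$ |
| $M=e^{d^a}$, $\epsilon$ fixed | $\kappa d^{1/2+3a}$ | $\kappa\sqrt d/\log^3d$ | $\kappa d^{(1+a)/2}$ |
| $M$ fixed, $\epsilon=e^{-d^a}$ | $\kappa d^{1/2+3a}$ | $\kappa d^{1/2+a}/\log^3d$ | $\kappa d^{(1+3a)/2}/\log d$ |
| $M=e^d$, $\epsilon$ fixed | $\kappa d^{7/2}$ | $\kappa d/\log^2d$ | $\kappa d$ |

*Table 1. Minimax mixing time for $0<a<1$ and $\kappa$ polynomial in $d$. The first three earlier lower bounds are from Wu et al. (2022), and the last is from Lee et al. (2021). For the Gaussian start, Chen et al. (2020) give $\max\{\kappa d,\kappa^{3/2}\sqrt d\}\log(d/\epsilon)$.*

Earlier upper bounds choose the step size so that acceptance is likely outside a negligible set. At the optimal step size this can fail: the chain may start where acceptance is polynomially small in $\kappa d$. Our main technical contribution is a functional inequality that remains sharp in the presence of such points.

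**Organization:** Section 2 fixes the setting. Section 3 states the results and their ingredients, Section 4 gives the main proofs, and Section 5 discusses what remains open. Three lemmas are proved in the appendices.

**Notations:** The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ is equality up to such constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\pi)$, and $a_\pm=\max\{\pm a,0\}$. Integrals with no indicated measure are taken against $\pi$.

## 2 Background and problem set-up

### 2.1 Markov chain and mixing time

Let $P$ be a $1/2$-lazy kernel that is reversible with respect to $\pi$. Its mixing time from $\mu_0$ is
$$t_{\rm mix}(\epsilon,\mu_0)=\inf\{n:\mathrm d_{\rm TV}(\mu_0P^n,\pi)\le\epsilon\}.$$
Its Dirichlet form and spectral gap are
$$\mathcal E(g)=\frac12\iint(g(x)-g(y))^2P(x,dy)\pi(dx),\qquad \mathrm{Gap}(P)=\inf_g\frac{\mathcal E(g)}{\mathrm{Var}_\pi(g)}.$$
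If $\mu$ has $\pi$-density $g$, then $\mu P$ has $\pi$-density $Pg$. The spectrum of $P$ lies in $[0,1]$, so
$$\|Pg\|^2\le\|g\|^2-\mathcal E(g).\tag{1}$$

### 2.2 Log-concave sampling under a warm start

Let $\mathcal A_{d,L,m}$ be the class of $\pi\propto e^{-f}$ with $f$ twice differentiable and $mI\preceq\nabla^2f\preceq LI$. A distribution $\mu_0$ is *$M$-warm* if $\mu_0\le M\pi$. Every $\mu_0P^n$ is then $M$-warm as well. We use three standard facts.

**Smooth convex functions** (Nesterov, 2003, Theorem 2.1.5). For all $x,y$,
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}|\nabla f(x)-\nabla f(y)|^2.\tag{2}$$

**Isoperimetry** (Bakry and Ledoux, 1996). Let $B^t$ be the open $t$-neighborhood of a Borel set $B$, and let $\Phi$ be the standard normal distribution function. Then $\Phi^{-1}(\pi(B^t))\ge\Phi^{-1}(\pi(B))+t\sqrt m$. For $p=\pi(B)\le1/2$ we have $\Phi'\circ\Phi^{-1}\ge cp\sqrt{\log(1/p)}$ on $[p,3p/2]$. Therefore
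$$\pi(B^t\setminus B)\ge cp\min\{1,t\sqrt{m\log(1/p)}\}.\tag{3}$$

**Gaussian inequalities** (Ledoux, 2001). If $z\sim\mathcal N(0,\sigma^2I)$, then $\mathrm{Var}\,F(z)\le\sigma^2\mathbb E|\nabla F(z)|^2$. If $F$ is $b$-Lipschitz, then $\mathbb P(F(z)\ge\mathbb EF(z)+t)\le e^{-t^2/(2b^2\sigma^2)}$.

### 2.3 MALA

For a step size $h>0$, put $\bar x=x-h\nabla f(x)$. The proposal is $Q(x,\cdot)=\mathcal N(\bar x,2hI)$, with density $q(x,\cdot)$, and the Metropolis–Hastings ratio is
$$r(x,y)=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.$$
From now on, $P$ is lazy MALA: it draws $y\sim Q(x,\cdot)$, moves there with probability $\frac12\min\{1,r(x,y)\}$, and otherwise stays at $x$. With $v=\nabla f(x)$, $v'=\nabla f(y)$ and $z=y-\bar x$, expanding the squares gives
$$\begin{aligned}\log r(x,y)&=f(x)-f(y)+\tfrac12\langle v+v',z\rangle-\tfrac h4|v+v'|^2\\&=f(x)-f(y)+\tfrac12\langle v+v',y-x\rangle+\tfrac h4(|v|^2-|v'|^2).\end{aligned}\tag{4}$$

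## 3 Main results

Following Wu et al. (2022), define the worst-case mixing time at step size $h$ and the minimax mixing time by
$$T_h=\sup_{\pi\in\mathcal A_{d,L,m}}\ \sup_{M\text{-warm }\mu_0}t_{\rm mix}(\epsilon,\mu_0),\qquad \mathcal T=\inf_{h>0}T_h.$$
Throughout, $d\ge2$, $\kappa\ge2$, $M\ge4$ and $0<\epsilon\le1/4$. We abbreviate
$$\ell=\log\frac M\epsilon,\qquad \ell_d=\min\{\ell,d\},\qquad\Lambda=\log\frac{\log M}\epsilon,\qquad R=1+\frac{\sqrt{\ell_d}}{\log(\kappa d)}.$$
Note that $1\le\Lambda\le\ell$ and $R\le2\sqrt d$.

**Theorem 1.** *There are universal constants $c_0,C>0$ such that, if $M\le e^{d\sqrt\kappa}$ and $h=c_0/(L\sqrt d\,R)$, then*
$$T_h\le C\kappa\sqrt d\,R\,\Lambda.$$

The proof is in Section 4.5. No other step size improves on this by more than a constant.

**Theorem 2.** *There is a universal constant $c>0$ such that, if $M\le e^{d\sqrt\kappa}$, then for every $h>0$,*
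$$T_h\ge c\kappa\sqrt d\,R\,\Lambda.$$

The proof is in Section 4.7. Together, the theorems give $\mathcal T\asymp\kappa\sqrt d\,R\Lambda$. In particular, the bound $O(\kappa\sqrt d\,(\log\log M+\log(1/\epsilon)))$ holds exactly when $\ell_d=O(\log^2(\kappa d))$. For fixed $M$ and $\log^2(\kappa d)\le\log(1/\epsilon)\le d$, the true dependence on the accuracy is $\log^{3/2}(1/\epsilon)$.

The same ingredients close the gap between the two spectral bounds of Qin (2026).

**Corollary 3.** *For all $d\ge2$ and $\kappa\ge2$,*
$$\sup_{h>0}\ \inf_{\pi\in\mathcal A_{d,L,m}}\mathrm{Gap}(P)\asymp\frac1\kappa\min\Big\{\frac1{\sqrt d},\frac{\log(\kappa d)}d\Big\}.$$

This is also proved in Section 4.7. The change of variables $x\mapsto\sqrt Lx$ replaces $(L,m,h)$ by $(1,1/\kappa,Lh)$. **We therefore take $L=1$ and $m=1/\kappa$ in the rest of the paper.**

### 3.1 Mixing time upper bound

In this subsection and the corresponding proofs, we assume
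$$h\sqrt d\le1/300.\tag{5}$$
Let $f_t(x)=\mathbb Ef(x+\sqrt t\,\xi)$ with $\xi\sim\mathcal N(0,I)$. The analysis is organized around the *depth function* $A$ and its sublevel sets:
$$A(x)=f_{2h}(x)-f(x)-h\,(\Delta f_{2h})(\bar x),\qquad D_s=\{x:A(x)\le s\}.$$
We will see that the expected waiting time at $x$ is at most $Ce^{A_+(x)}$.

#### 3.1.1 Mixing time upper bound via a Faber–Krahn inequality

For a sufficiently large universal constant $C_1\ge1$, set
$$s_*=C_1+\min\Big\{hd,\ 50h\sqrt{d\big(\ell+\log\tfrac1{mh}\big)}\Big\}.$$

**Theorem 4.** *For every $h$ satisfying (5) and every $M\ge4$,*
$$T_h\le C\Big(\frac\Lambda{mh}+e^{2s_*}\ell\Big).$$

The proof is in Section 4.4. The first term is the diffusive time, and the second accounts for rejections. They appear as a sum because the next lemma contains a minimum of two rates, where a direct conductance argument would give a product.

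**Lemma 5.** *Let $s\ge1$ and $0<p\le1/2$. If $g\ge0$ is bounded, vanishes outside $D_s$, and satisfies $\pi(g>0)\le p$, then*
$$\mathcal E(g)\ge c\min\{mh\log(1/p),\,e^{-2s}\}\,\|g\|^2.$$

The proof is in Section 4.3. Spectral profile arguments turn it into the following estimate, proved in Appendix A.1.

**Lemma 6.** *There is a universal constant $C_2$, not depending on $C_1$, with the following property. Let $s\ge1$ and*
$$n=\Big\lceil C_2\Big(\frac\Lambda{mh}+e^{2s}\log M\Big)\Big\rceil,\qquad n'=\Big\lceil C_2\Big(\frac1{mh}+e^{2s_*}\Big)\log\frac1\epsilon\Big\rceil.$$
*Then the chain $(X_i)$ started from any $M$-warm $\mu_0$ satisfies*
$$\mathrm d_{\rm TV}(\mu_0P^{n+n'},\pi)\le\epsilon/2+\mathbb P(X_i\notin D_s\text{ for some }i\le n).$$

#### 3.1.2 Acceptance rate of MALA

The depth controls the acceptance rate at every point, however large the gradient is there.

**Lemma 7.** *The function $A$ is $3\sqrt{hd}$-Lipschitz, and $|A|\le hd$. For every $x$, the set*
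$$G_x=\{y:\log r(x,y)\ge-1-A(x)\}$$
*satisfies $Q(x,G_x)\ge0.97$.*

Although $A$ can be of order $hd$, it is much smaller when averaged against a slowly varying weight.

**Lemma 8.** *(a) For every bounded Lipschitz $\phi$,*
$$\int A\phi^2\le5h^2d\,\|\phi\|^2+3h^{3/2}\sqrt d\,\|\phi\|\|\nabla\phi\|+10h^2\|\nabla\phi\|^2.$$
*(b) For $s\ge1$, we have $\pi(A>s)\le\exp(-s^2/(224h^2d))$.*

*(c) Let $s\ge1$ and $\omega=\exp(\min\{A_+,s\})$. For every bounded Lipschitz $u$,*
$$\int\omega u^2\le3\|u\|^2+15h\int\omega|\nabla u|^2.$$

These lemmas are proved in Sections 4.1 and 4.2. Part (b) explains the choice of $s_*$, as it gives
$$\delta:=\pi(A>s_*)\le(mh)^5e^{-5\ell}e^{-200s_*}.\tag{6}$$
Indeed, $\delta=0$ if the minimum defining $s_*$ equals $hd$. Otherwise $s_*^2/(448h^2d)$ is at least $5(\ell+\log\frac1{mh})$, and by (5) it is also at least $200s_*$.

Theorem 4 implies Theorem 1 except when $\kappa$ is small and $\log M$ is close to $d$. In that case we also need to know that the chain soon leaves the deep points and does not return.

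**Lemma 9.** *Let $d$ exceed a universal constant. Suppose $h\le d^{-19/20}$, $\log M\le d^{11/10}$, $e^{s_*}\le d^{1/20}$ and $N\le d^2$. Then, from any $M$-warm start,*
$$\mathbb P\big(X_i\notin D_1\text{ for some }\sqrt d\le i\le N\big)\le(N+1)M\delta+e^{-d^{1/10}}.$$

The proof is in Appendix A.2.

### 3.2 Mixing time lower bound

Both terms of Theorem 4 have counterparts in a lower bound that holds at every step size.

**Theorem 10.** *If $M\le e^{d\sqrt\kappa}$, then for every $h>0$,*
$$T_h\ge c\Big(\frac1{mh}+\kappa\sqrt d\Big)\Lambda+c\exp\big(c\min\{h,1\}\sqrt{d\ell_d}\big)\log\frac1\epsilon.$$

The proof, in Section 4.6, uses the two lemmas below.

#### 3.2.1 Spectral lower bound

The first is a total variation version of the spectral lower bound of Wu et al. (2022).

**Lemma 11.** *Let $g\ge-1$ be bounded, with $\int g=0$ and $\|g\|>0$. Put $\mu_0=(1+g)\pi$ and $\theta=\mathcal E(g)/\|g\|^2$. Then*
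$$\mathrm d_{\rm TV}(\mu_0P^n,\pi)\ge\frac{\|g\|^2}{\sup g-\inf g}(1-\theta)^n.$$

*Proof.* The integral of $g$ against $\mu_0P^n-\pi$ equals $\int gP^ng$. By Jensen's inequality for the spectral measure of $g$, which is supported on $[0,1]$, this is at least $\|g\|^2(1-\theta)^n$. ∎

#### 3.2.2 A worst-case example

For a small universal constant $h_0\in(0,1)$, let
$$\varphi(u)=\begin{cases}\frac38u^2-\frac h4\cos(u/\sqrt h),&h\le h_0,\\[2pt] \frac12u^2,&h>h_0.\end{cases}$$
Up to constants, the first potential is that of Lee et al. (2021). Let $\nu$ be the product of $d-1$ copies of the law proportional to $e^{-\varphi}$. Since $1/2\le\varphi''\le1$, the target
$$\pi=\nu\otimes\mathcal N(0,1/m)\tag{7}$$
belongs to $\mathcal A_{d,1,m}$. Write $Q_\nu$ and $r_\nu$ for the proposal and the ratio of MALA with target $\nu$, and define
$$\Psi(x)=\int\sqrt{r_\nu(x,y)}\,Q_\nu(x,dy).$$
This function bounds the acceptance probability from above and factorizes over coordinates.

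**Lemma 12.** *For every $h>0$ and $\ell\ge2$:*

*(a) $\int\Psi\,d\nu\le C(1+h\sqrt d)^{-3/2}$;*

*(b) $\nu\big\{\Psi\le C\exp(-c\min\{h,1\}\sqrt{d\ell_d})\big\}\ge e^{-\ell/2}$.*

The proof is in Appendix B.

## 4 Proofs

Sections 4.1–4.5 concern the upper bound. Sections 4.6 and 4.7 concern the lower bound and the spectral gap.

### 4.1 Proof of Lemma 7

Let $z\sim\mathcal N(0,2hI)$. Both $f_{2h}-f$ and $h\Delta f_{2h}$ take values in $[0,hd]$, so $|A|\le hd$. We have $|\nabla f_{2h}-\nabla f|\le\mathbb E|z|\le\sqrt{2hd}$. Gaussian integration by parts gives
$$h\Delta f_{2h}(x)=\tfrac12\mathbb E\langle\nabla f(x+z),z\rangle,\tag{8}$$
so $h\Delta f_{2h}$ is $\sqrt{hd/2}$-Lipschitz. As $x\mapsto\bar x$ is $1$-Lipschitz, $A$ is $3\sqrt{hd}$-Lipschitz.

Now fix $x$. Put $y=\bar x+z$, $v=\nabla f(x)$, $v'=\nabla f(y)$ and $w=v'-\nabla f(x+z)$. Since $x+z-y=hv$, inequality (2) gives
$$-f(y)-h\langle v,v'\rangle\ge-f(x+z)+\tfrac12|w|^2.$$
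Moreover, $|v+v'|^2=4\langle v,v'\rangle+|v-v'|^2$ and $|v-v'|\le|w|+|z|$. Substituting into (4) and using $h\le1/2$, we obtain
$$\log r(x,y)\ge Z+\tfrac14|w|^2-\tfrac h2|z|^2,\qquad Z:=f(x)-f(x+z)+\tfrac12\langle v+v',z\rangle.\tag{9}$$

By (8), $\mathbb EZ=-A(x)$. Also
$$\nabla_zZ=\tfrac12(v-\nabla f(x+z))+\tfrac12w+\tfrac12\nabla^2f(y)z,$$
so $|\nabla_zZ|\le|z|+|w|/2$. With $W^2=\mathbb E|w|^2$, the Gaussian Poincaré inequality gives $\mathrm{Var}\,Z\le8h^2d+hW^2$.

The Jacobian of $z\mapsto w$ is a difference of two matrices between $0$ and $I$, so $w$ is $1$-Lipschitz. Hence $\mathrm{Var}|w|\le2h$ and $W\le\mathbb E|w|+\sqrt{2h}$. By the inequalities of Chebyshev and Markov, the following three bounds hold together with probability at least $0.97$:
$$Z\ge-A(x)-10\sqrt{8h^2d+hW^2},\qquad W\le|w|+11\sqrt{2h},\qquad|z|^2\le200hd.$$
On this event, (9) and (5) yield
$$\begin{aligned}\log r(x,y)+A(x)&\ge-29h\sqrt d-156h+\big(\tfrac14|w|^2-10\sqrt h\,|w|\big)-100h^2d\\&\ge-285h\sqrt d-100h^2d\ \ge\ -1.\qquad∎\end{aligned}$$

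### 4.2 Proof of Lemma 8

Wu et al. (2022) and Chen and Gatmiry (2023) used integration by parts to bound stationary moments of $\log r$. We apply it to $A$ against an arbitrary weight, in the form
$$\int\operatorname{div}b=\int\langle b,\nabla f\rangle.\tag{10}$$
This identity holds for locally Lipschitz vector fields $b$ that grow at most polynomially, together with their derivatives.

**Part (a).** Write $A=A_0+A_1$, where
$$A_0=f_{2h}-f-h\Delta f_{2h},\qquad A_1(x)=h\Delta f_{2h}(x)-h(\Delta f_{2h})(\bar x).$$
Define
$$b_0=\frac12\int_0^{2h}(\nabla f_t-\nabla f_{2h})\,dt,\qquad\Sigma=\frac14\int_0^{2h}t\,\nabla^2f_t\,dt,\qquad b_1(x)=h\big(\nabla f_{2h}(x)-(\nabla f_{2h})(\bar x)\big).$$
The third derivatives of $f_t$ are $O(t^{-1/2})$ uniformly in $x$, so $\Sigma$ is Lipschitz. The heat equation $\partial_tf_t=\frac12\Delta f_t$ and the bounds $0\preceq\nabla^2f_t\preceq I$ give
$$A_0=\operatorname{div}b_0,\qquad b_0=-\operatorname{div}\Sigma,\qquad|b_0|\le h\sqrt{2hd},\qquad0\preceq\Sigma\preceq\tfrac{h^2}2I.\tag{11}$$
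Furthermore, $|b_1|\le h^2|\nabla f|$ and
$$\operatorname{div}b_1(x)=A_1(x)+h^2\operatorname{tr}\big(\nabla^2f_{2h}(\bar x)\nabla^2f(x)\big)\ge A_1(x).$$
Applying (10) to $\phi^2(b_0+b_1)$, we get
$$\int A\phi^2\le\int\phi^2\langle b_0+b_1,\nabla f\rangle-2\int\phi\langle b_0+b_1,\nabla\phi\rangle.\tag{12}$$

We first bound the two terms containing $b_0$. Applying (10) to $\phi^2\Sigma\nabla f$ and completing the square gives
$$\begin{aligned}\int\phi^2\langle b_0,\nabla f\rangle&=\int\Big[\phi^2\operatorname{tr}(\Sigma\nabla^2f)+2\phi\langle\nabla\phi,\Sigma\nabla f\rangle-\phi^2\langle\nabla f,\Sigma\nabla f\rangle\Big]\\&\le\tfrac{h^2}2\big(d\|\phi\|^2+\|\nabla\phi\|^2\big).\end{aligned}$$
By (11), the other term is at most $3h^{3/2}\sqrt d\,\|\phi\|\|\nabla\phi\|$.

The terms containing $b_1$ sum to at most $2h^2\|\phi\nabla f\|^2+h^2\|\nabla\phi\|^2$. Applying (10) to $\phi^2\nabla f$ gives
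$$\|\phi\nabla f\|^2\le d\|\phi\|^2+2\|\phi\nabla f\|\|\nabla\phi\|,$$
and hence $\|\phi\nabla f\|^2\le2d\|\phi\|^2+4\|\nabla\phi\|^2$. Adding these estimates in (12) proves (a).

**Part (b).** We use Herbst's argument. Take $\phi=e^{\lambda A/2}$ with $0\le\lambda\le1/h$. Then $|\nabla\phi|\le\frac32\lambda\sqrt{hd}\,\phi$, so (a) gives
$$\frac d{d\lambda}\log\int e^{\lambda A}\le h^2d\,(5+4.5\lambda+22.5h\lambda^2)\le h^2d\,(5+27\lambda).$$
Since $5h^2d\le s/2$, integration and Markov's inequality yield
$$\pi(A>s)\le\exp(-\lambda s/2+14\lambda^2h^2d).$$
If $s\le hd$, choose $\lambda=s/(56h^2d)\le1/h$. If $s>hd$, the set $\{A>s\}$ is empty.

**Part (c).** By Young's inequality and (5), part (a) implies
$$\int A\phi^2\le10h^2d\|\phi\|^2+h\|\nabla\phi\|^2.$$
Take $\phi=u(\sqrt\omega-1)$. Then $\phi^2\le\omega u^2$ and $|\nabla\phi|^2\le2\omega|\nabla u|^2+4.5hd\,\omega u^2$.

Since $\phi=0$ on $\{A\le0\}$, we have $A\phi^2\ge0$ everywhere. On $\{A\ge1\}$ we have $A\phi^2\ge(1-e^{-1/2})^2\omega u^2\ge\omega u^2/7$, and elsewhere $\omega\le e$. Consequently,
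$$\int\omega u^2\le e\|u\|^2+105h^2d\int\omega u^2+14h\int\omega|\nabla u|^2.$$
Using (5) to absorb the middle term proves (c). ∎

### 4.3 Proof of Lemma 5

Let $\omega$ be as in Lemma 8(c). For $j=1,2$, define
$$\Gamma_jg(x)=\Big(\int_{G_x}|g(y)-g(x)|^jQ(x,dy)\Big)^{1/j},$$
so that $\Gamma_1g\le\Gamma_2g$. For $x\in D_{s+1}$ and $y\in G_x$, we have $\min\{1,r(x,y)\}\ge e^{-2}/\omega(x)$. Therefore
$$\int_{D_{s+1}}\omega^{-1}(\Gamma_2g)^2\le4e^2\mathcal E(g).\tag{13}$$

For a Borel set $S$, let $q_S(x)=Q(x,S)$. Differentiating the Gaussian density in its mean shows that
$$|\nabla q_S|\le\frac{\mathbb E(\xi_1)_+}{\sqrt{2h}}\le\frac1{3\sqrt h}.$$
Put $E_S=\{|q_S-\mathbf 1_S|\ge1/4\}$. By Lemma 7, $\Gamma_1\mathbf 1_S\ge1/4-0.03\ge1/5$ on $E_S$. The layer-cake formula then gives, for every bounded $F\ge0$,
$$\int_0^\infty\mathbf 1_{E_{\{F>t\}}}(x)\,dt\le5\,\Gamma_1F(x).\tag{14}$$

**Step 1: a weighted Cheeger inequality.** This step adapts the close-coupling argument (Dwivedi et al., 2019; Andrieu et al., 2024), keeping a weight in the Cauchy–Schwarz step as in Chen and Wang (2000). Let $\gamma=\min\{1,\sqrt{mh\log(1/p)}\}$. We claim that every $S\subset D_s$ with $\pi(S)\le p$ satisfies
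$$\pi(E_S\cap D_{s+1})\ge c\gamma\,\pi(S).\tag{15}$$

Put $B=S\setminus E_S$. The claim is immediate if $\pi(B)\le\pi(S)/2$. Otherwise, note that on $B^{\sqrt h}$ we have $q_S\ge3/4-1/3>1/4$ and $A\le s+3h\sqrt d\le s+1$. Thus $B^{\sqrt h}\setminus B\subset E_S\cap D_{s+1}$, and (3) proves (15).

Apply (15) to the sets $\{g^2>t\}$ and integrate over $t$. Using (14), then $\Gamma_1(g^2)\le2g\,\Gamma_2g+(\Gamma_2g)^2$, and then (13), we find
$$\gamma\|g\|^2\le C\Big(\int\omega g^2\Big)^{1/2}\mathcal E(g)^{1/2}+Ce^s\mathcal E(g).\tag{16}$$

**Step 2: removing the weight.** To use Lemma 8(c), we approximate $g$ by a Lipschitz function. Fix a smooth $\chi$ with $\chi=0$ on $[0,1/4]$, $\chi=1$ on $[3/4,1]$ and $0\le\chi'\le3$. Outside $E_S$ we have $\chi(q_S)=\mathbf 1_S$ and $\chi'(q_S)=0$. Hence both $|\chi(q_S)-\mathbf 1_S|$ and $\sqrt h\,|\nabla\chi(q_S)|$ are at most $\mathbf 1_{E_S}$. By (14), the bounded Lipschitz function
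$$u_0=\int_0^\infty\chi(q_{\{g>t\}})\,dt$$
satisfies $|u_0-g|\le5\Gamma_1g$ and $\sqrt h\,|\nabla u_0|\le5\Gamma_1g$.

Let $\zeta=\min\{1,(s+1-A)_+\}$ and $u=\zeta u_0$. We have $\zeta g=g$ and $\sqrt h\,|\nabla\zeta|\le\mathbf 1_{\{s<A<s+1\}}$ almost everywhere. On the latter set $g=0$, so $|u_0|\le5\Gamma_1g$ there. It follows that
$$|u-g|+\sqrt h\,|\nabla u|\le15\,\mathbf 1_{D_{s+1}}\Gamma_2g\quad\text{almost everywhere}.$$
Lemma 8(c), the bounds $1\le\omega\le e^s$, and (13) now give
$$\int\omega g^2\le12\|g\|^2+C\int_{D_{s+1}}\omega(\Gamma_2g)^2\le12\|g\|^2+Ce^{2s}\mathcal E(g).\tag{17}$$

**Step 3: conclusion.** Let $\theta=\mathcal E(g)/\|g\|^2$. By (16) and (17), $\gamma\le C(\sqrt\theta+e^s\theta)$. Either $\theta\ge e^{-2s}$, or else $e^s\theta\le\sqrt\theta$ and therefore $\theta\ge c\gamma^2$. ∎

### 4.4 Proof of Theorem 4

Apply Lemma 6 with $s=s_*$. Every iterate is $M$-warm, and $n+1\le C\ell e^{2s_*}/(mh)$. By (6), the probability of leaving $D_{s_*}$ by time $n$ is at most
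$$(n+1)M\delta\le C\epsilon\,e^{-198C_1}.$$
This is at most $\epsilon/2$ when $C_1$ is large. Hence $T_h\le n+n'$. ∎

### 4.5 Proof of Theorem 1

Let $h=c_0/(\sqrt dR)$ with $c_0\le1/300$. We must show $T_h\le C\Lambda/(mh)$. The definition of $R$ gives
$$h\sqrt{d\ell_d}\le c_0\log(\kappa d),\qquad\sqrt{\kappa d}\le\frac1{mh}\le\frac{2\kappa d}{c_0}.\tag{18}$$
Treating $\ell\ge d$ and $\ell<d$ separately, we get
$$s_*\le C_1+50c_0\log(\kappa d)+50c_0\sqrt{\log(2\kappa d/c_0)}.$$
Fix $c_0$ small enough that $e^{2s_*}\le C(\kappa d)^{1/100}$. By (18),
$$e^{2s_*}\log(1/\epsilon)\le C\Lambda/(mh).\tag{19}$$

**Case 1: $\log M\le(\kappa d)^{19/20}\Lambda$.** In this case
$$\log M\le(\kappa d)^{-1/40}\kappa\sqrt{d\ell_d}\,\Lambda.$$
This is immediate if $\ell\ge d$, and it follows from $\log M\le\sqrt{\ell\log M}$ if $\ell<d$. By (18), $\kappa\sqrt{d\ell_d}\le\log(\kappa d)/(mh)$. Therefore $e^{2s_*}\log M\le C\Lambda/(mh)$. Theorem 4 and (19) complete this case.

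**Case 2: $(\kappa d)^{19/20}\Lambda<\log M\le d\sqrt\kappa$.** Now $\kappa^{9/20}\Lambda<d^{1/20}$, so
$$\kappa\le d^{1/9},\qquad\Lambda\le d^{1/20},\qquad d^{19/20}\le\log M\le d^{19/18}.$$
If $d$ is below a universal constant, then so is $e^{2s_*}\log M$, and Theorem 4 again suffices. Assume that $d$ is large. Then $h\le d^{-19/20}$ by (18), and $e^{s_*}\le d^{1/20}$. Since $\Lambda\ge\frac{19}{20}\log d$, we also have
$$\log M\le\kappa\sqrt{d\ell_d}\le\frac{\log(\kappa d)}{mh}\le\frac{2\Lambda}{mh}.$$

Let $n,n'$ be as in Lemma 6 with $s=1$, and put $N=\lceil\sqrt d\rceil+n$. The last display, (18) and (19) show that
$$N+n'\le C\Lambda/(mh)\le d^2.$$
By Lemma 9, inequality (6) and the bound $\epsilon\ge e^{-d^{1/20}}$, the chain stays in $D_1$ from time $\lceil\sqrt d\rceil$ to time $N$ with probability at least $1-\epsilon/2$. Applying Lemma 6 to the $M$-warm distribution $\mu_0P^{\lceil\sqrt d\rceil}$ gives $T_h\le N+n'$. ∎

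### 4.6 Proof of Theorem 10

We use the target (7). Put $K=h\sqrt d$ and $\eta=mh$, so that
$$\frac{1+K}\eta=\frac1{mh}+\kappa\sqrt d.$$
Write a state as $(x,\tau)$, where $x\in\mathbb R^{d-1}$ and $\tau$ is $\sqrt m$ times the last coordinate. The proposal for $\tau$ is $\tau'\sim\mathcal N((1-\eta)\tau,2\eta)$. By (4),
$$r=r_\nu r_0,\qquad\log r_0=\tfrac\eta4(\tau^2-\tau'^2).$$
When $\tau\sim\mathcal N(0,1)$, weighting by $r_0$ exchanges $\tau$ and $\tau'$. Since $\sqrt{r_0}\le(1+r_0)/2$, every symmetric $F\ge0$ satisfies
$$\mathbb E[F(\tau,\tau')\sqrt{r_0}]\le\mathbb EF(\tau,\tau').\tag{20}$$
We also use $\min\{1,r\}\le\sqrt r$, and $1-\theta\ge e^{-2\theta}$ for $0\le\theta\le2/3$.

**Step 1: starting where acceptance is low.** Let $p=e^{-\ell/2}\le1/4$. By Lemma 12(b), there is a set $S$ with $\nu(S)=p$ on which
$$\Psi\le\beta:=C\exp(-c\min\{h,1\}\sqrt{d\ell_d}).$$
Put $w=\min\{1,(M-1)p\}$. As $M\ge4$ and $\epsilon\le1/4$, we have $w\ge\frac32\sqrt\epsilon$. For $g=(w/p)(\mathbf 1_S(x)-p)$, the distribution $(1+g)\pi$ is $M$-warm.

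By (20) with $F=1$, the stationary flow out of $S\times\mathbb R$ is at most $\frac p2\min\{1,\beta\}$. Hence
$$\theta=\mathcal E(g)/\|g\|^2\le\tfrac23\min\{1,\beta\}.\tag{21}$$
By Lemma 11, the distance at time $n$ is at least $w(1-p)(1-\theta)^n\ge\sqrt\epsilon\,e^{-2\theta n}$. Therefore
$$T_h\ge\tfrac38\max\{1,1/\beta\}\log(1/\epsilon),\tag{22}$$
which gives the second term of the theorem.

**Step 2: relaxation of the slow coordinate.** Let $g=\max\{-1,\min\{10\tau,1\}\}$. Then $\int g=0$, $\|g\|^2\ge0.9$, and $(1+g)\pi$ is $2$-warm. Since $\mathbb E(\tau'-\tau)^2=\eta^2+2\eta$, Lemma 12(a) and (20) give
$$\theta=\mathcal E(g)/\|g\|^2\le C(1+K)^{-3/2}\min\{1,\eta^2+2\eta\}\le C\eta(1+K)^{-3/2}.\tag{23}$$
If $\theta\le2/3$, Lemma 11 gives $T_h\ge\log(0.45/\epsilon)/(2\theta)$. If $\theta>2/3$, we use (22) instead. In both cases,
$$T_h\ge c\,\frac{(1+K)^{3/2}}\eta\log\frac1\epsilon.\tag{24}$$

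It remains to prove that $T_h\ge c(1+K)\eta^{-1}\log\log M$. This follows from (24) if $M$ is below a universal constant. It also follows from (24) if $K\ge\log^2(\kappa d)$, because $\log\log M\le\log(\kappa d)$.

**Step 3: displacement of the slow coordinate.** Assume that $M$ is large and $K\le\log^2(\kappa d)$. Put $a=(\log M)^{1/8}\le(\kappa d)^{1/8}$. Both $a$ and $\kappa d$ are large, and
$$a\sqrt\eta\le(\kappa d)^{-1/8}\log(\kappa d)\le1.$$
In particular, $\eta\le1/2$. Start from $\pi$ conditioned on $\tau\in[a,a+1]$. Its warmness is at most $3e^{(a+1)^2/2}\le M$.

Consider an auxiliary chain that uses the same random variables as MALA but moves with probability $\frac12\min\{1,r_\nu\}$. Its $x$-component is stationary MALA for $\nu$, and its move times are independent of the noise driving $\tau$. Let $J_i$ count its moves up to time $i$. Given $\tau_0$ and the move times, $\tau_i$ is Gaussian with mean $(1-\eta)^{J_i}\tau_0$ and variance at most $2$.

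Take $n=\lfloor c'(1+K)\eta^{-1}\log a\rfloor$. We have $\mathbb EJ_n\le n\int\Psi\,d\nu$. For a small universal $c'$, Lemma 12(a) and Markov's inequality give $J_n\le\log a/(4\eta)$ with probability at least $0.9$. On this event, the conditional mean of $\tau_n$ is at least $\sqrt a$. By Chebyshev's inequality, the auxiliary chain satisfies
$$\mathbb P(\tau_n>0)\ge0.9-2/a.$$

The map $t\mapsto\min\{1,e^t\}$ is $1$-Lipschitz. So the probability that the two chains first separate at a given step is at most $\mathbb E|\log r_0|$, computed along the auxiliary chain. Since $\mathbb E\tau_i^2\le Ca^2$, this is at most $C\eta(\eta a+\sqrt\eta)a\le C\eta^{3/2}a$. The probability of separation by time $n$ is therefore at most
$$Cn\eta^{3/2}a\le C(\kappa d)^{-1/8}\log^4(\kappa d)\le0.05.$$
Thus MALA has $\mathbb P(\tau_n>0)>3/4$, whereas $\pi(\tau>0)=1/2$. The distance to $\pi$ is nonincreasing in time, so $T_h\ge n+1\ge c(1+K)\eta^{-1}\log\log M$. ∎

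### 4.7 Proofs of Theorem 2 and Corollary 3

Suppose first that the exponential in Theorem 10 is at least $(\kappa d)^2$. Since $\Lambda\le2\log(\kappa d)\log(1/\epsilon)$ and $R\le2\sqrt d$, the second term of that theorem is at least $c\kappa\sqrt dR\Lambda$.

Otherwise $\min\{h,1\}\sqrt{d\ell_d}\le C\log(\kappa d)$, so $R\le C(1+1/(h\sqrt d))$. The first term is then at least $c\kappa\sqrt dR\Lambda$. This proves Theorem 2.

For the upper bound in Corollary 3, use (23) together with (21) for $\ell=2d$. The target (7) satisfies
$$\frac1{\mathrm{Gap}(P)}\ge c\max\Big\{\frac1{mh}+\kappa\sqrt d,\ e^{c\min\{h,1\}d}\Big\}.$$
The same two cases show that this is at least $c\kappa\sqrt d\,(1+\sqrt d/\log(\kappa d))$.

For the lower bound, take $h=\frac1{300}\min\{d^{-1/2},\log(\kappa d)/d\}$ and $s=1+hd$. Then $D_s=\mathbb R^d$ and $e^{-2s}\ge e^{-2}(\kappa d)^{-1/150}\ge mh$. For bounded $g$ with median $a$, apply Lemma 5 to $(g-a)_\pm$ with $p=1/2$. The Dirichlet forms of these two functions sum to at most $\mathcal E(g)$, so $\mathcal E(g)\ge c\,mh\,\mathrm{Var}_\pi(g)$. Bounded functions are dense in $L^2(\pi)$, which completes the proof. ∎

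## 5 Discussion

The minimax mixing time of MALA is determined by two costs. The diffusive cost is $\Lambda/(mh)$, and increasing $Lh$ beyond $d^{-1/2}$ cannot reduce it in the worst case. The cost of leaving a region of low acceptance is exponential in $Lh\sqrt{d\ell_d}$. Because the costs add, this exponent can be as large as a small multiple of $\log(\kappa d)$. That is why a logarithm appears in the denominator of the rate.

Theorems 1 and 2 require $\log M\le d\sqrt\kappa$. Theorem 4 and Corollary 3 have no such restriction, but we have not determined the exact order of $\mathcal T$ for larger $M$. The lower bound also concerns the worst $M$-warm start, so a particular initialization may mix faster. Finally, it would be interesting to find a depth function for Metropolized Hamiltonian Monte Carlo with several leapfrog steps.

## Appendix A. Lemmas related to the upper bound

### A.1 Proof of Lemma 6

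We apply the spectral profile argument of Goel et al. (2006) to the chain killed outside $D_s$. We then finish with a weak Poincaré inequality in the sense of Röckner and Wang (2001).

Let $g_0=\mathbf 1_{D_s}\,d\mu_0/d\pi$ and $g_{i+1}=\mathbf 1_{D_s}Pg_i$. Then $g_i$ is the $\pi$-density of the law of $X_i$ restricted to the event $\{X_0,\dots,X_i\in D_s\}$. In particular, $0\le g_i\le M$ and $\int g_i\le1$. The sequence $a_i=\|g_i\|^2$ is nonincreasing, and $a_0\le M$.

Suppose $a_i\ge8$, and put $g=(g_i-a_i/4)_+$. Then
$$\pi(g>0)\le4/a_i,\qquad\|g\|^2\ge a_i/2,\qquad\mathcal E(g)\le\mathcal E(g_i).$$
By (1) and Lemma 5, the quantity $y_i=\log(a_i/4)$ satisfies
$$y_{i+1}\le y_i-c\min\{mh\,y_i,\ e^{-2s}\}\qquad\text{whenever }y_i\ge\log2.$$
The first entry can attain the minimum in at most $C\Lambda/(mh)$ such steps, and the second in at most $Ce^{2s}\log M$. Thus $a_n\le8$ when $C_2$ is large.

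Next let $\lambda=\min\{mh,e^{-2s_*}\}$. Take any $0\le g\le M$ with median $a$, and put $g^\pm=(g-a)_\pm$. We have $\mathcal E(g^+)+\mathcal E(g^-)\le\mathcal E(g)$ and
$$\mathcal E(g^\pm\mathbf 1_{D_{s_*}})\le2\mathcal E(g^\pm)+2M^2\delta.$$
Lemma 5, applied to $g^\pm\mathbf 1_{D_{s_*}}$ with $p=1/2$, gives
$$\mathrm{Var}_\pi(g)\le\|g^+\|^2+\|g^-\|^2\le\frac C\lambda\big(\mathcal E(g)+M^2\delta\big).$$
By (1), $\mathrm{Var}_\pi(Pg)\le(1-c\lambda)\mathrm{Var}_\pi(g)+M^2\delta$. Iterating and using (6), we obtain
$$\mathrm{Var}_\pi(P^{n'}g_n)\le8e^{-c\lambda n'}+CM^2\delta/\lambda\le\epsilon^2,$$
provided $C_1$ and $C_2$ are large.

Finally, $\mu_0P^{n+n'}$ is the sum of $(P^{n'}g_n)\pi$ and a nonnegative measure of mass $1-\int g_n$. Its distance to $\pi$ is therefore at most $\epsilon/2+1-\int g_n$, as claimed. ∎

### A.2 Proof of Lemma 9

Let $z_t\sim\mathcal N(0,2hI)$ be the proposal noise at time $t$. A move at that time sets $X_t=X_{t-1}-h\nabla f(X_{t-1})+z_t$. Put $k=\lceil d^{1/4}\rceil$. We exclude four events.

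**(i) Some $X_i$ with $i\le N$ lies outside $D_{s_*}$.** This has probability at most $(N+1)M\delta$.

**(ii) Some $i\le N$ has $|\nabla f(X_i)|>d^{3/5}$.** Normalize $f$ so that its minimum is $f(0)=0$. Then $|\nabla f|^2\le2f$ by (2), and $f(2x)\ge2f(x)$ by convexity. Hence
$$\int e^{|\nabla f|^2/4}\le\int e^{f/2}\le2^d.$$
The event has probability at most $(N+1)M2^de^{-d^{6/5}/4}$.

**(iii) Event (i) does not occur, and there are fewer than $k$ moves by time $\lceil\sqrt d\rceil$.** By Lemma 7, the probability of moving from a point of $D_{s_*}$ is at least $d^{-1/20}/6$. Divide the time interval into $k$ blocks, each of length at least $d^{1/4}/2$. On this event, some block starts in $D_{s_*}$ and contains no move. The probability is at most $k\exp(-d^{1/5}/12)$.

**(iv) For some times $1\le t_1<\dots<t_k\le N$,**
$$A_0(X_{t_1-1}+z_{t_1}+\dots+z_{t_k})>1/2.$$
Here $A_0$ is the function from Section 4.2. It is $3\sqrt{hd}$-Lipschitz by the argument of Section 4.1. For fixed times, the sum $z=\sum_jz_{t_j}$ has law $\mathcal N(0,2khI)$ and is independent of $X_{t_1-1}$. By (11), for every $x$ and for large $d$,
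$$\mathbb EA_0(x+z)=\frac{\mathbb E\langle b_0(x+z),z\rangle}{2kh}\le\frac{hd}{\sqrt k}\le\frac14.$$
Gaussian concentration and a union bound over the times show that the event has probability at most
$$N^k\exp\Big(-\frac1{576kh^2d}\Big)\le d^{2k}\exp(-cd^{13/20}).$$

For large $d$, events (ii)–(iv) have total probability at most $e^{-d^{1/10}}$.

Suppose none of the four events occurs, and let $\sqrt d\le i\le N$. Let $t_1<\dots<t_k$ be the last $k$ move times up to $i$. Then $X_i$ lies within $khd^{3/5}$ of $X_{t_1-1}+\sum_jz_{t_j}$. By (8), we also have $|A_1(X_i)|\le\sqrt{hd}\,hd^{3/5}$. Therefore, for large $d$,
$$A(X_i)\le\tfrac12+4kh^{3/2}d^{11/10}\le\tfrac12+8d^{-3/40}\le1.\qquad∎$$

## Appendix B. Lemma related to the lower bound

We prove Lemma 12. Let $u$ have density proportional to $e^{-\varphi}$, let $u'$ be its proposal, and let $r$ be the one-dimensional ratio. Put $\psi(u)=\mathbb E[\sqrt r\mid u]$. Then
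$$\Psi(x)=\prod_{i=1}^{d-1}\psi(x_i),\qquad\int\Psi\,d\nu=(\mathbb E\psi)^{d-1}.$$
By Markov's inequality,
$$\nu\Big\{\Psi\le2\int\Psi\,d\nu\Big\}\ge\frac12\ge e^{-\ell/2}.\tag{25}$$

### B.1 Large step sizes

Let $h>h_0$. The number $\mathbb E\psi$ is the Hellinger affinity between the laws of $(u,u')$ and $(u',u)$. These are centered Gaussians with precision matrices
$$B_1=\frac1{2h}\begin{pmatrix}1+h^2&h-1\\h-1&1\end{pmatrix},\qquad B_2=\frac1{2h}\begin{pmatrix}1&h-1\\h-1&1+h^2\end{pmatrix}.$$
Consequently,
$$\mathbb E\psi=\frac{(\det B_1\det B_2)^{1/4}}{\det((B_1+B_2)/2)^{1/2}}=(1+h^3/8)^{-1/2}.$$
Hence $\int\Psi\,d\nu\le C(1+h)^{-3/2}e^{-cd}$. This proves (a). Part (b) follows from (25) and $\sqrt{d\ell_d}\le d$.

### B.2 Small step sizes

Let $h\le h_0$. Put $\vartheta=u/\sqrt h$ and
$$t=\frac{u'-u}{\sqrt h}=\sqrt2\,\xi-\sqrt h\,\varphi'(u),\qquad\xi\sim\mathcal N(0,1).$$
The second line of (4) becomes
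$$\log r=\tfrac h4F(\vartheta,t)+\tfrac h4\big(\varphi'(u)^2-\varphi'(u')^2\big),$$
where
$$F(\vartheta,t)=\cos(\vartheta+t)-\cos\vartheta+\tfrac t2\big(\sin\vartheta+\sin(\vartheta+t)\big).$$
We have $|F|\le2+|t|$ and $|\partial_tF|\le1+|t|/2$. Also $|\varphi'(u)|\le|u|$ and $|\varphi'(u')-\varphi'(u)|\le\sqrt h\,|t|$. It follows that
$$|\log r|\le Ch(1+u^2+\xi^2),\qquad\big|\log r-\tfrac h4F(\vartheta,\sqrt2\xi)\big|\le Ch^{3/2}(1+u^2+\xi^2).$$

The Gaussian characteristic function gives $\mathbb E_\xi F(\vartheta,\sqrt2\xi)=-(1-2/e)\cos\vartheta$. For small $h_0$, the function $V=-\log\psi$ therefore satisfies $|V(u)|\le Ch(1+u^2)$ for all $u$, and
$$V(u)=\frac{1-2/e}8\,h\cos(u/\sqrt h)+O(h^{3/2})\qquad\text{uniformly for }|u|\le1.$$
The density of $u$ is within constant factors of the density of $\mathcal N(0,4/3)$. Each of the events $\{V\ge ch\}$ and $\{V\le-ch\}$ thus has probability at least $c$. In particular,
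$$\mathrm{Var}\,V\ge ch^2,\qquad\mathbb EV^4\le Ch^4.\tag{26}$$

Since $\mathbb Er=1$, Jensen's inequality gives
$$\mathbb E\psi=1-\tfrac12\mathbb E(1-\sqrt r)^2\le1-\tfrac12\mathbb E(1-\psi)^2\le1-ch^2.$$
Hence $\int\Psi\,d\nu\le e^{-ch^2d}$, which proves (a). It also follows that $\mathbb EV\ge-\log\mathbb E\psi\ge0$.

For (b), let $Y$ be a sum of $b$ independent copies of $V-\mathbb EV$. By (26), $\mathbb EY^2\asymp bh^2$ and $\mathbb EY^4\le Cb^2h^4$. Hölder's inequality gives
$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge ch\sqrt b.$$
The Paley–Zygmund inequality, $\mathbb P(Y_+\ge\frac12\mathbb EY_+)\ge(\mathbb EY_+)^2/(4\mathbb EY_+^2)$, now yields a universal $c_2\in(0,1/e]$ such that
$$\mathbb P(Y\ge ch\sqrt b)\ge c_2\qquad\text{for all }b\ge1.$$

Put $j=\lfloor\ell_d/(2\log(1/c_2))\rfloor\le d/2$. If $j=0$, then $\ell_d$ is bounded, so $2e^{-ch^2d}\le Ce^{-h\sqrt{d\ell_d}}$. Part (b) then follows from (25).

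If $j\ge1$, partition the $d-1$ coordinates into $j$ blocks, each of size at least $d/(4j)$. With probability at least $c_2^j\ge e^{-\ell/2}$, the sum of $V(x_i)$ over every block is at least $ch\sqrt{d/j}$. On this event,
$$\Psi(x)\le e^{-ch\sqrt{dj}}\le e^{-c'h\sqrt{d\ell_d}}.\qquad∎$$
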